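\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}[0,T]}
\DeclareMathOperator{\BML}{BML}

\begin{document}
\title{A Direct Analysis of the Backward Measurability Loss: A Short Proof of the Two-Sided Error Bounds for Lipschitz BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The backward measurability loss is the time-integrated mean square residual of a backward stochastic differential equation (BSDE). Wang, Ni and Li proved that, for Lipschitz BSDEs with square-integrable data, it is equivalent to a time-integrated squared error of the trial solution. Their proof makes the Picard operator a contraction in a specially weighted norm. We give a direct proof that uses the It\^o isometry, the ordinary chain rule and one Gronwall argument. It yields both bounds at once, on any finite horizon, with explicit constants. For coupled Lipschitz forward-backward equations, we recover their subsequential convergence theorem and their one-sided bound without a contraction argument. An example shows that the two-sided bounds can fail in the coupled case, however short the horizon.
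\end{abstract}

\section{Introduction}
\label{sec:intro}
Backward stochastic differential equations (BSDEs) and their forward-backward counterparts (FBSDEs) describe adjoint processes in stochastic control and prices in nonlinear market models \cite{PP,EPQ,MY}. They can rarely be solved in closed form. An approximation must therefore be judged by a quantity that can be computed without knowing the solution, and the natural candidate is the residual of the equation.

Estimates of the error by a residual have mostly been studied on a time grid. Bender and Steiner \cite{BS} proved two-sided estimates for BSDEs. Han and Long \cite{HL} bounded the error of the deep BSDE method by its terminal loss under weak coupling. Reisinger, Stockinger and Zhang \cite{RSZ} obtained two-sided estimates for fully coupled monotone systems, with a maximum of residuals over the grid. Recent bounds for other classes of coupled systems and solvers appear in \cite{BF,Zh,Ke}.

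The present work concerns the \emph{backward measurability loss} (BML), which averages the squared residual over continuous time. It was introduced in \cite{WNCZ} and extended to coupled equations in \cite{WNL23}. Wang, Ni and Li \cite{WNL} identified it with the squared distance between a trial solution and its Picard iterate, in a norm that they call the $\mu$-norm. From this they derived a subsequential convergence theorem and a one-sided bound for coupled equations under small-horizon contraction assumptions. Their strongest conclusion, and our main subject, is \cite[Theorem~8]{WNL}: for a Lipschitz BSDE, the BML value and the squared $\mu$-norm of the error bound each other up to constants.

The usual energy estimate does not apply to that error, because a trial solution need not be a semimartingale. In \cite{WNL}, this obstacle is met by passing to Picard iterates, to which It\^o's formula does apply, and by designing a norm that is equivalent to the $\mu$-norm and makes the iteration contract. We use a different process. The residual and a random variable representing the error differ by an ordinary time integral. The square of that integral can be differentiated path by path, and controlling it proves both bounds together.

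\emph{Contributions.} First, we give a short proof of \cite[Theorem~8]{WNL} under its original assumptions (Theorem~\ref{thm:main}). The factor in both directions is $4e^{(1+8L^2)T}$, where $L$ is the Lipschitz constant and $T$ is the horizon. The proof uses no Picard operator, auxiliary norm, It\^o formula or martingale maximal inequality. Second, we obtain the coupled results \cite[Theorem~5 and Proposition~6]{WNL} from the continuity of the loss, which holds for Lipschitz coefficients on any finite horizon (Theorem~\ref{thm:coupled}). Third, we show by examples that the upper constant must grow exponentially in $L^2T$, and that both bounds can fail when the forward diffusion depends on $Z$.

\emph{Organization.} Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the results and proofs. The proof of Theorem~\ref{thm:main} depends only on Lemma~\ref{lem:identity}. Section~\ref{sec:discussion} compares the argument with earlier ones and gives the examples. Section~\ref{sec:conclusion} concludes, and the appendix proves a classical uniqueness statement for completeness.

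\section{Preliminaries}
\label{sec:prelim}
This section recalls the setting of \cite{WNL}.

\subsection{Notation}
\begin{enumerate}
\item The horizon $T>0$ is finite, $W$ is a $d$-dimensional Brownian motion, and $\{\mathcal F_t\}$ is its augmented filtration.
\item Vectors, matrices and tuples of them carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.
\item $\M$ is the space of progressively measurable pairs $(y,z)$ with values in $\mathbb R^m\times\mathbb R^{m\times d}$ such that $y$ is continuous and
\[
\|(y,z)\|^2:=\E\sup_{t\le T}|y_t|^2+\E\int_0^T|z_t|^2\,dt<\infty .
\]
Its elements are called \emph{trial solutions}, and $\|\cdot\|$ is the \emph{standard norm}.
\end{enumerate}

\subsection{The Equations}
The coupled equation is
\begin{equation}
\label{eq:FBSDE}
\left\{\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s)\,dW_s,\\
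Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s .
\end{aligned}\right.
\end{equation}
Here $x_0\in\mathbb R^n$, and the possibly random coefficients $b,\sigma,f,g$ take values in $\mathbb R^n,\mathbb R^{n\times d},\mathbb R^m,\mathbb R^m$, respectively.

\begin{assumption}[Lipschitz FBSDE]
\label{ass:FBSDE}
The coefficients $b,\sigma,f$ are progressively measurable, $L$-Lipschitz in $(x,y,z)$ for almost every $(t,\omega)$, and square integrable over $[0,T]\times\Omega$ at $(x,y,z)=0$. The function $g$ is $\mathcal F_T$-measurable, almost surely $L$-Lipschitz in $x$, and satisfies $\E|g(0)|^2<\infty$.
\end{assumption}

Inserting a trial solution $(y,z)$ for $(Y,Z)$ in the first line of \eqref{eq:FBSDE} gives a Lipschitz SDE. It has a unique continuous adapted solution $X$, with $\E\sup_t|X_t|^2<\infty$, which we call the \emph{forward process} of $(y,z)$. We call $(y,z)$ a \emph{solution} if the second line holds as well.

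\textbf{The decoupled case.} If $b$ and $\sigma$ do not involve $(y,z)$, all trial solutions have the same forward process. Absorbing it into the data leaves
\begin{equation}
\label{eq:BSDE}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s .
\end{equation}
We regard \eqref{eq:BSDE} as the case of \eqref{eq:FBSDE} with $b=0$, $\sigma=0$, $g\equiv\xi$ and $f$ independent of $x$.

\begin{assumption}[Lipschitz BSDE]
\label{ass:BSDE}
The variable $\xi$ is $\mathcal F_T$-measurable and square integrable. The driver $f$ is progressively measurable, $L$-Lipschitz in $(y,z)$ for almost every $(t,\omega)$, and satisfies $\E\int_0^T|f(t,0,0)|^2\,dt<\infty$.
\end{assumption}

Under Assumption~\ref{ass:BSDE}, equation \eqref{eq:BSDE} has a unique solution $(Y^*,Z^*)\in\M$ \cite{PP}. We quote this only so that the error is defined. Our proof uses nothing about $(Y^*,Z^*)$ except that it belongs to $\M$ and satisfies \eqref{eq:BSDE}.

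\subsection{Norms on the Solution Space}
The $\mu$-norm of \cite{WNL}, where $\mu$ stands for Lebesgue measure, and the plain $L^2$-norm are given by
\[
\|(y,z)\|_\mu^2:=\E\int_0^T\Bigl(|y_t|^2+\int_t^T|z_s|^2\,ds\Bigr)dt,
\qquad
\|(y,z)\|_0^2:=\E\int_0^T\bigl(|y_t|^2+|z_t|^2\bigr)\,dt .
\]
The second is used only for coupled equations. Clearly $\|\cdot\|_\mu^2\le(1+T)\|\cdot\|_0^2$ and $\|\cdot\|_0^2\le(1+T)\|\cdot\|^2$.

\section{Main Results}
\label{sec:main}
We first record an identity for the residuals of two trial solutions. We then apply it to coupled equations, and finally to the two-sided bounds for BSDEs.

\subsection{The BML Value and a Residual Identity}
\begin{definition}[BML Value {\cite{WNL}}]
Let Assumption~\ref{ass:FBSDE} hold, and let $(y,z)\in\M$ have forward process $X$. Its residual and its BML value are
\begin{equation}
\label{eq:residual}
R_t:=y_t-g(X_T)-\int_t^T f(s,X_s,y_s,z_s)\,ds+\int_t^T z_s\,dW_s,
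\qquad
\BML(y,z):=\E\int_0^T|R_t|^2\,dt .
\end{equation}
\end{definition}

The residual has continuous paths. Hence $\BML(y,z)=0$ if and only if $R$ vanishes identically almost surely, that is, if and only if $(y,z)$ is a solution.

Let $(y',z')$ be a second trial solution, with forward process $X'$ and residual $R'$. Throughout the paper we write
\begin{gather*}
u:=y-y',\qquad v:=z-z',\qquad q(t):=\E|u_t|^2+\E\int_t^T|v_s|^2\,ds,\\
h_t:=f(t,X_t,y_t,z_t)-f(t,X'_t,y'_t,z'_t),\qquad
H_t:=g(X_T)-g(X'_T)+\int_t^T h_s\,ds .
\end{gather*}
Thus $\int_0^T q(t)\,dt=\|(u,v)\|_\mu^2$. The functions $q(t)$, $\E|R_t|^2$ and $\E|H_t|^2$ are measurable and bounded on $[0,T]$.

\begin{lemma}[Residual Identity]
\label{lem:identity}
Under Assumption~\ref{ass:FBSDE}, $\E|R_t-R'_t+H_t|^2=q(t)$ for every $t\in[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{eq:residual}, $R_t-R'_t+H_t=u_t+\int_t^T v_s\,dW_s$. The stochastic integral has zero conditional mean given $\mathcal F_t$, so it is orthogonal to $u_t$. The It\^o isometry gives the claim.
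\end{proof}

\begin{remark}
This computation is taken from the proof of \cite[Theorem~1]{WNL}. There the Picard iterate $\Phi(y,z)=(\widetilde Y,\widetilde Z)$ is defined by the BSDE with terminal value $g(X_T)$ and frozen driver $f(s,X_s,y_s,z_s)$. Then $R_t=y_t-\widetilde Y_t+\int_t^T(z_s-\widetilde Z_s)\,dW_s$, and the same orthogonality gives $\BML(y,z)=\|(y,z)-\Phi(y,z)\|_\mu^2$. We claim no simplification of that identity, and we do not use $\Phi$ below.
\end{remark}

\subsection{Convergence and a One-Sided Bound in the Coupled Case}
The coupled results need only the continuity of the loss.

\begin{lemma}[Continuity of the BML Value]
\label{lem:continuity}
Under Assumption~\ref{ass:FBSDE}, there is a constant $C=C(L,T)$ such that any two trial solutions satisfy
\[
\bigl|\BML(y,z)^{1/2}-\BML(y',z')^{1/2}\bigr|\le C\,\|(y,z)-(y',z')\|_0 .
\]
\end{lemma}

\begin{proof}
Let $C$ change from line to line. The Cauchy--Schwarz inequality and the It\^o isometry give
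\[
\E|X_t-X'_t|^2\le 2(T+1)L^2\Bigl(\int_0^t\E|X_s-X'_s|^2\,ds+\|(u,v)\|_0^2\Bigr).
\]
By Gronwall's inequality, $\sup_t\E|X_t-X'_t|^2\le C\|(u,v)\|_0^2$. Since $f$ and $g$ are Lipschitz, also $\sup_t\E|H_t|^2\le C\|(u,v)\|_0^2$. Lemma~\ref{lem:identity} now yields
\[
\E\int_0^T|R_t-R'_t|^2\,dt\le 2\|(u,v)\|_\mu^2+2\,\E\int_0^T|H_t|^2\,dt\le C\|(u,v)\|_0^2 .
\]
Apply the triangle inequality in $L^2([0,T]\times\Omega)$.
\end{proof}

\begin{theorem}[Convergence and a Lower Error Bound]
\label{thm:coupled}
Let Assumption~\ref{ass:FBSDE} hold.
\begin{enumerate}
\item Suppose that $\BML(y^{(k)},z^{(k)})\to0$ for a sequence in $\M$. Then the limit of any subsequence that converges in the standard norm is a solution of \eqref{eq:FBSDE}. In particular, if \eqref{eq:FBSDE} has a unique solution, every such subsequence converges to it.
\item There is a constant $C=C(L,T)$ such that $\BML(y,z)\le C\|(y,z)-(Y^*,Z^*)\|^2$ for every $(y,z)\in\M$ and every solution $(Y^*,Z^*)$.
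\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:continuity}, the limit in 1) has BML value zero, so it is a solution. For 2), apply that lemma with $(y',z')=(Y^*,Z^*)$.
\end{proof}

Theorem~5 and Proposition~6 of \cite{WNL} assume in addition that $T$ is small and that $L_0L_g<1$, where $L_0$ is a Lipschitz constant of $\sigma$ in $z$ and $L_g$ is one of $g$. These conditions imply uniqueness (Lemma~\ref{lem:unique} in the appendix), so Theorem~\ref{thm:coupled} contains both results.

\subsection{Two-Sided Error Bounds in the Decoupled Case}
For a BSDE the terminal values cancel, so that $H_T=0$. This allows $H$ to be controlled by the smaller of the error and the residual.

\begin{theorem}[Two-Sided Error Bounds for BSDEs]
\label{thm:main}
Let Assumption~\ref{ass:BSDE} hold, let $(Y^*,Z^*)$ solve \eqref{eq:BSDE}, and set $K:=1+8L^2$. Then every $(y,z)\in\M$ satisfies
\begin{equation}
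\label{eq:main}
\tfrac14e^{-KT}\BML(y,z)\le\|(y,z)-(Y^*,Z^*)\|_\mu^2\le4e^{KT}\BML(y,z).
\end{equation}
\end{theorem}

\begin{proof}
Take $(y',z')=(Y^*,Z^*)$. Then $R'=0$, $H_t=\int_t^Th_s\,ds$ and $|h|^2\le L^2(|u|^2+|v|^2)$. Put
\[
r(t):=\E|R_t|^2,\qquad a(t):=\min\{q(t),r(t)\},\qquad p(t):=a(t)+\E|H_t|^2 .
\]
By Lemma~\ref{lem:identity}, $q(t)=\E|R_t+H_t|^2$. So each of $q(t)$ and $r(t)$ is at most twice the other plus $2\E|H_t|^2$, and therefore
\begin{equation}
\label{eq:max}
\max\{q,r\}\le2p .
\end{equation}
The paths of $H$ are absolutely continuous and vanish at $T$. The chain rule and Young's inequality give
\begin{equation}
\label{eq:chain}
|H_t|^2=2\int_t^T\langle H_s,h_s\rangle\,ds
\le\int_t^T\Bigl(4L^2|H_s|^2+\tfrac14|u_s|^2+\tfrac14|v_s|^2\Bigr)ds .
\end{equation}
Take expectations. We have $\E|H_s|^2\le p(s)$, and \eqref{eq:max} gives $\E|u_s|^2\le2p(s)$ and $\E\int_t^T|v_s|^2\,ds\le2p(t)$. Hence $p(t)-a(t)\le\frac K2\int_t^Tp\,ds+\frac12p(t)$, that is,
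\begin{equation}
\label{eq:gronwall}
p(t)\le2a(t)+K\int_t^Tp\,ds .
\end{equation}
Thus $-\frac{d}{dt}\bigl(e^{Kt}\int_t^Tp\,ds\bigr)\le2e^{KT}a(t)$ almost everywhere. Integrating over $[0,T]$ and using \eqref{eq:max}, we obtain
\begin{equation}
\label{eq:maxmin}
\int_0^T\max\{q,r\}\,dt\le2\int_0^Tp\,dt\le4e^{KT}\int_0^T\min\{q,r\}\,dt .
\end{equation}
Since $\int_0^Tq\,dt=\|(u,v)\|_\mu^2$ and $\int_0^Tr\,dt=\BML(y,z)$, both bounds follow.
\end{proof}

The upper bound immediately gives \cite[Corollary~9]{WNL}.

\begin{corollary}
Under Assumption~\ref{ass:BSDE}, a sequence of trial solutions whose BML values tend to zero converges to $(Y^*,Z^*)$ in the $\mu$-norm.
\end{corollary}

\begin{remark}
The proof also controls the error at each fixed time. Under Assumption~\ref{ass:BSDE}, inequalities \eqref{eq:max}, \eqref{eq:gronwall} and \eqref{eq:maxmin} give, for every $t\in[0,T]$,
\[
\E|y_t-Y^*_t|^2+\E\int_t^T|z_s-Z^*_s|^2\,ds\le4\,\E|R_t|^2+4Ke^{KT}\BML(y,z).
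\]
At $t=0$ this bounds the error in the initial value and the full $L^2$-error in $Z$. The $\mu$-norm controls neither of these.
\end{remark}

\section{Comparison and Examples}
\label{sec:discussion}
This section relates the proof of Theorem~\ref{thm:main} to earlier arguments and then examines the limits of the statement.

\subsection{Relation to Existing Proofs}
\textbf{Relation to the contraction proof \cite{WNL}.} This is the only earlier proof of the two-sided BML bounds known to us. It constructs $\Phi$ and rewrites the $\mu$-norm with a weight $t$ on $|z_t|^2$. It then introduces an equivalent norm with an additional weight $e^{2\beta t}$. To prove contraction in that norm, it applies It\^o's formula to $te^{2\beta t}|\widehat Y_t|^2$, where $\widehat Y$ is the difference of two Picard iterates, and removes a local martingale by the Burkholder--Davis--Gundy inequality. The two bounds are derived separately and converted back to the $\mu$-norm. Our proof keeps the isometry and replaces the other steps by \eqref{eq:max}--\eqref{eq:maxmin}; see Table~\ref{tab:comparison}.

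\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the two-sided bounds.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & Proof in \cite{WNL} & Proof of Theorem~\ref{thm:main}\\
\midrule
Auxiliary processes & Picard iterates, each solving a BSDE & One time integral\\
Stochastic calculus & Martingale representation, It\^o isometry, & It\^o isometry\\
 & It\^o formula, Burkholder--Davis--Gundy & \\
Auxiliary norm & Weights $e^{2\beta t}$ and $te^{2\beta t}$ & None\\
Final step & Contraction, two estimates, change of norm & One scalar Gronwall argument\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Relation to classical a priori estimates \cite{PP,EPQ}.} Absorbing the $Z$-term by Young's inequality and then applying Gronwall's inequality is a standard device. It is normally used after It\^o's formula for the squared difference of two solutions. Estimates that avoid It\^o's formula are also known \cite{EH,PPS}, in the context of fixed-point arguments in exponentially weighted norms. The equality in \eqref{eq:chain} is familiar from proofs of Hardy's and Opial's inequalities. Our contribution is to apply the absorption to $H$, and to use $\min\{q,r\}$ as the source term.

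\textbf{Relation to other residual estimates \cite{BS,RSZ}.} Viewing an approximation as the exact solution of a perturbed equation is the usual starting point of a posteriori analysis. The criteria in \cite{BS,RSZ} take a maximum over time and control a stronger error norm, so they concern a different estimate. In continuous time, the perturbed equation is a backward stochastic Volterra equation in the sense of \cite{Yo}, with free term $\xi+R_t$. No result from that theory is needed here.

\subsection{Analytical Examples}
Both examples are scalar. The first shows that the upper constant in \eqref{eq:main} must grow exponentially in $L^2T$.

\begin{example}[A Linear BSDE]
Take $\xi=0$ and $f(t,y,z)=Lz$ with $L>0$, so that $(Y^*,Z^*)=0$. Consider $y_t=\exp(LW_t-\frac32L^2t)$ and $z_t=Ly_t$.
\end{example}

Here $dy_t=-Lz_t\,dt+z_t\,dW_t$, so $R_t=y_T$ for all $t$. Since $\E y_t^2=e^{-L^2t}$,
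\[
\frac{\|(y,z)\|_\mu^2}{\BML(y,z)}\ge\frac{\int_0^Te^{-L^2t}\,dt}{Te^{-L^2T}}=\frac{e^{L^2T}-1}{L^2T}.
\]

The second example shows that Theorem~\ref{thm:main} does not extend to all the coupled equations considered in \cite{WNL}.

\begin{example}[A Coupled FBSDE]
\label{ex:coupled}
For any $T>0$, consider
\[
X_t=\frac12\int_0^tZ_s\,dW_s,\qquad Y_t=X_T-\int_t^TZ_s\,dW_s ,
\]
for which $L_0L_g=\frac12$. For $0<\varepsilon<T$, let $z=\varepsilon^{-1/2}\mathbf 1_{[0,\varepsilon]}$. The forward process of any pair $(y,z)$ is then $X_t=\frac12\varepsilon^{-1/2}W_{t\wedge\varepsilon}$.
\end{example}

A solution satisfies $Y_0+\frac12\int_0^TZ_s\,dW_s=0$. This forces $Z=0$, so the only solution is zero. The trial solution $(X,z)$ has residual $R_t=\frac12\int_t^Tz_s\,dW_s$, whence
\[
\BML(X,z)=\varepsilon/8,\qquad\|(X,z)\|_\mu^2\ge(T-\varepsilon)/4 .
\]
The trial solution $(0,z)$ has $R_t=-X_T$ for $t\ge\varepsilon$, whence
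\[
\BML(0,z)\ge(T-\varepsilon)/4,\qquad\|(0,z)\|_\mu^2=\varepsilon/2 .
\]
Letting $\varepsilon\to0$ shows that neither bound in \eqref{eq:main} holds for this equation with any positive constants. The first family also shows that vanishing BML values need not imply convergence in the coupled case. The restriction to convergent subsequences in Theorem~\ref{thm:coupled} therefore cannot be dropped.

\section{Conclusion and Future Directions}
\label{sec:conclusion}
For a Lipschitz BSDE, the It\^o isometry reduces the comparison of error and residual to an estimate for one time integral. The chain rule and Gronwall's inequality supply that estimate and give both bounds of \cite{WNL} together. For coupled Lipschitz equations, subsequential convergence and the one-sided bound follow from the continuity of the loss.

We have not optimized the constant $K$. It would also be useful to know which couplings admit two-sided bounds in the $\mu$-norm. Example~\ref{ex:coupled} shows that a short horizon and $L_0L_g<1$ do not suffice.

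\section{Appendix}
\subsection{Uniqueness on a Short Horizon}
The following fact is classical \cite[Chapter~1]{MY}. We prove it so that the identification of the limit in Theorem~\ref{thm:coupled} does not rest on a quoted contraction theorem. It plays no part in Theorem~\ref{thm:main}.

\begin{lemma}[FBSDE Uniqueness]
\label{lem:unique}
Let Assumption~\ref{ass:FBSDE} hold. Suppose that $\sigma$ is $L_0$-Lipschitz in $z$, that $g$ is $L_g$-Lipschitz, and that $L_0L_g<1$. Then there is $T_0=T_0(L,L_0,L_g)>0$ such that \eqref{eq:FBSDE} has at most one solution when $T\le T_0$.
\end{lemma}

\begin{proof}
Let $T\le1$, and let $(y,z)$ and $(y',z')$ be solutions. Lemma~\ref{lem:identity} gives $q(t)=\E|H_t|^2$. Set $\chi:=X-X'$, $A:=\sup_t(\E|\chi_t|^2)^{1/2}$ and $B:=\sup_tq(t)^{1/2}$. Then
\[
\E\int_0^T\bigl(|\chi_t|^2+|u_t|^2\bigr)\,dt\le T(A+B)^2,\qquad\E\int_0^T|v_t|^2\,dt\le B^2 .
\]
By the Cauchy--Schwarz inequality, the $ds$-integrals in $\chi_t$ and in $H_t$ each have $L^2(\Omega)$-norm at most $2L\sqrt T(A+B)$. The two diffusion coefficients differ by at most $L|(\chi,u)|+L_0|v|$, so the stochastic integral in $\chi_t$ has norm at most $L\sqrt T(A+B)+L_0B$. With $\delta:=3L\sqrt T$, it follows that
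\[
A\le L_0B+\delta(A+B),\qquad B\le L_gA+\delta(A+B).
\]
Substituting each inequality into the other and adding gives
\[
(1-L_0L_g)(A+B)\le(2+L_0+L_g)\,\delta\,(A+B).
\]
For sufficiently small $T$ this forces $A=B=0$.
\end{proof}

\end{document}
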